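# The Price of Keyword Topics: Tight Likelihood Guarantees for Interpretable Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much fit a topic model gives up when every topic must be generated from keywords, as in E-LDA (Breuer, 2025). Take any corpus and any model with $k$ unrestricted topics and at most $\kappa$ topics per document. We show that topics generated from at most one keyword come within a factor $\sqrt k$ of its perplexity at the same per-document sparsity. With $r$ keywords the factor is $(k\min\{\kappa,\sqrt k\}^{r-1})^{1/(r+1)}$. The result needs no anchor words and no generative assumption. For every fixed $r$ it is optimal up to $O(\log^3k)$, even among methods that build uninterpretable topics from the same co-occurrence statistics with unlimited computation. In particular, once $\kappa\ge\sqrt k$, no fixed order of word moments substantially improves on word pairs in the worst case. We also find the exact asymptotic price for the E-LDA assignment objective, and show that Greedy attains it with no further approximation loss.

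## 1 Introduction

Topic models (Hofmann, 1999; Blei et al., 2003) describe each document by a few distributions over words. These distributions are useful to a reader only if they can be named. E-LDA (Breuer, 2025) secures the names in advance. It turns each keyword or phrase into a candidate topic through co-occurrence counts, then greedily links a few candidates to each document. This leaves three gaps.

**The existing guarantee does not cover the choice of candidates.** E-LDA's $1-1/e$ guarantee compares Greedy with the best solution over the same candidate set. Every such solution could fit poorly. Other keyword methods (Lund et al., 2017; Eshima et al., 2020) also come without a bound on the likelihood they sacrifice. In clustering, by contrast, the analogous *price of explainability* is well studied (Dasgupta et al., 2020; Gupta et al., 2023).

**Standard guarantees against unrestricted topics assume a model.** Topics can be recovered from word pairs given anchor words (Arora et al., 2013), and from triples given a Dirichlet prior and linearly independent topics (Anandkumar et al., 2012). Without such conditions, identification can require tuples of $2k-1$ words (Rabani et al., 2014). These results do not say how well pairs or triples can fit an arbitrary corpus.

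**A less readable use of the same statistics might do better.** A one-keyword topic is just a normalized row of the co-occurrence matrix. One might expect sharpening the row, or decomposing the matrix, to give a much stronger guarantee.

> *How much likelihood is lost by insisting that each topic be generated from a few keywords, and could any other use of the same co-occurrences lose less?*

**Our contribution.** We answer both parts. All logarithms are natural. For fixed $r\ge1$, and up to an additive $O(\log\log k)$, the worst-case loss in log-likelihood per word is

$$
\Pi_r(k,\kappa)=\frac{\log k+(r-1)\log\min\{\kappa,\sqrt k\}}{r+1}.
$$

Keyword topics never lose more (Theorem 1), and no method based on $(r+1)$-word co-occurrences can guarantee less (Theorem 3). For comparison, using the corpus word frequencies as the only topic can lose $\log k$.

**Algorithmic guarantees.** For the E-LDA objective, the price among generators that treat words symmetrically is $(\log k+r\log\kappa)/(r+1)$, and Greedy attains it (Theorems 2 and 4). When the documents follow a topic model, each true topic has one label that serves for all documents, including unseen ones (Theorem 5).

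**Technical overview.** There are three steps.

First, we draw the keywords for a topic from the words assigned to it, and telescope the losses of successively longer labels. This use of the chain rule is familiar from correlation rounding (Barak et al., 2011) and sequential prediction. The closest result is that of Sharan et al. (2018): windows of length $r$ predict a $k$-state hidden Markov model with average KL error $(\log k)/r$. For $\kappa=1$ and a correct model, Theorem 1 is essentially their bound. With several topics per document, the keywords share a topic, while the statistics pool tuples from different topics. We control this mismatch by one mutual information, which also produces the transition at $\kappa=\sqrt k$.

Second, we observe that the bound is an *average* over label lengths $0,\dots,r$. Greedy starts from the length-zero solution, so its optimization error can be absorbed into that average.

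Third, we plant random topics and erase every trace of them from the co-occurrence statistics by adding a small fraction of masking documents. Hiding structure by matching moments is a standard idea (Rabani et al., 2014; Diakonikolas et al., 2017). Our construction matches them exactly and meets the upper bound at every sparsity.

## 2 The keyword topic problem

Let $D$ be a corpus over a vocabulary $V$. Document $d$ has empirical word distribution $p_d$ and contains a fraction $\mu_d$ of all tokens. A *topic* is any distribution on $V$. The *co-occurrence statistics* are

$$
P(w_1,\dots,w_j)=\sum_{d\in D}\mu_d\prod_{i=1}^j p_d[w_i],\qquad P(\emptyset)=1 .
$$

A *label* is a tuple $A$ of words with $P(A)>0$. Its *keyword topic* is

$$
\psi_A[v]=P(A,v)/P(A).
$$

Let $\Psi_r$ be the set of keyword topics whose labels have at most $r$ words. It includes $\psi_\emptyset$, the corpus word frequencies.

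If the documents are word sets of equal size, then $\psi_w[v]$ is proportional to the number of documents containing both $w$ and $v$. This is E-LDA's UMass generator without smoothing. In general, $\psi_A$ is the relevance model of Lavrenko and Croft (2001).

**Two measures of fit.** Given a mixture of topics $\pi_d$ for each document, the per-word log-likelihood is

$$
g=\sum_d\mu_d\sum_v p_d[v]\log\pi_d[v],
$$

and the perplexity is $e^{-g}$. A *$(k,\kappa)$-model* has $k$ topics $\phi_1,\dots,\phi_k$ and mixtures $\pi_d=\sum_\tau\theta_{d,\tau}\phi_\tau$ with at most $\kappa$ nonzero weights each. It *fits exactly* if $\pi_d=p_d$ for all $d$.

E-LDA instead chooses a set $E$ of topic-to-document links. Writing $E_d\ne\emptyset$ for the topics linked to $d$, its objective per word is

$$
f(E)=\sum_d\mu_d\sum_v p_d[v]\max_{\phi\in E_d}\log\phi[v].
$$

We assume that the solutions we compare against have finite value, since otherwise there is nothing to prove.

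## 3 One keyword costs a factor $\sqrt k$

**Theorem 1.** *Let $r\ge1$. For every corpus and every $(k,\kappa)$-model with value $g^*$, there are mixtures of at most $\kappa$ topics from $\Psi_r$ per document with*

$$
g\ge g^*-\Pi_r(k,\kappa).
$$

*If the model fits exactly, at most $k$ distinct keyword topics suffice for the whole corpus.*

For $r=1$ the loss is at most $\frac12\log k$, whatever the sparsity or vocabulary size. The theorem rests on the following lemma. Both proofs are in App. A.

**Lemma 1.** *Fix topics $\phi_1,\dots,\phi_k$. Draw $d\sim\mu$ and $W\sim p_d$. Let $Z\in[k]$ be jointly distributed with $(d,W)$, with $\phi_Z[W]>0$ almost surely. Given $(d,Z)$, draw $W_1,\dots,W_{r+1}$ independently from the conditional law of $W$. Put*

$$
L_j=\mathbb E\log\frac{\phi_Z[W_{j+1}]}{\psi_{(W_1,\dots,W_j)}[W_{j+1}]},\qquad h=I(W;Z\mid d).
$$

*Then $L_0\le\log k$ and $\sum_{j=0}^rL_j\le\log k+rh$.*

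**The number of distinct topics.** As in E-LDA, the first part of Theorem 1 limits the topics per document but not the total number used. This cannot be avoided on arbitrary corpora. Take $|V|$ distinct one-word documents, with $k$ dividing $|V|$. A $(k,1)$-model attains $-\log(|V|/k)$. Every keyword topic is uniform or a point mass, so $k$ of them attain at most $-(1-k/|V|)\log|V|$. The gap tends to $\log k$ as $|V|\to\infty$. The theorem does not rely on memorizing documents, however: Section 6 extends it to held-out data.

## 4 Greedy competes with unrestricted topics

We run E-LDA's Greedy algorithm, with $\psi_\emptyset$ in the role of its placeholder topic.

**Keyword-Greedy.** *Input:* the corpus, a label length $r$, and an integer $K=\kappa|D|$.

1. Link $\psi_\emptyset$ to every document.
2. Let the candidates for $d$ be the topics $\psi_A$ whose label consists of at most $r$ words of $d$.
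3. For $\lceil K\log(r+1)\rceil$ steps, add the candidate link that most increases $f$.

**Theorem 2.** *(a) For every $k$ and every set $E^*$ of at most $K$ links to $k$ arbitrary topics, the output $E$ satisfies*

$$
f(E)\ge f(E^*)-\frac{\log k+r\sum_d\mu_d\log|E_d^*|}{r+1}.
$$

*The sum is at most $\log\kappa$ if the documents have equal length, or if all $|E^*_d|\le\kappa$. For $r=1$ and $\kappa\ge4$, the output has at most $K$ links. For fixed $r$, the running time is $O(K(\ell^{r+1}+\log|D|))$ arithmetic and hash-table operations, where $\ell$ is the maximum document length.*

*(b) For fixed $r$ and integer $\kappa$, a polynomial-time greedy algorithm finds mixtures of at most $1+\lceil2\kappa\log(r+1)\rceil$ topics from $\Psi_r$ per document such that, for every $k$ and every $(k,\kappa)$-model,*

$$
g\ge g^*-\Pi_r(k,\kappa)-\log\big(2+2\log(r+1)\big).
$$

The proof is in App. B. Neither algorithm needs to know $k$. With one keyword and $\kappa\ge4$, part (a) gives an additive guarantee against the best possible topics while staying within E-LDA's own link budget.

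## 5 No method using the same co-occurrences does much better

A *co-occurrence rule of order $m$* is any function that maps $V$, $k$, $\kappa$ and the values of $P$ on $V^m$ to a set of topics. The set $\Psi_r$ is the output of a rule of order $r+1$. Anchor-word and third-order tensor methods, run on these statistics, are rules of orders two and three. We place no limit on computation. Once the topics are fixed, each document's mixture may be chosen optimally with full access to the document.

**Theorem 3.** *Fix $r\ge1$. There is a constant $C_r$ such that the following holds for all sufficiently large $k$, all integers $1\le\kappa\le k$, and every co-occurrence rule of order $r+1$.*

*(a) Suppose the rule outputs at most $\exp\sqrt{|V|}$ topics. Then there are a corpus of equal-length documents and a $(k,\kappa)$-model with value $g^*$ such that all mixtures of at most $\kappa\log k$ output topics per document have*

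$$
g\le g^*-\Pi_r(k,\kappa)+3\log\log k+C_r .
$$

*(b) Suppose $r+1\le\kappa\le\sqrt k$ and the rule outputs at most $\exp(\log^2k)$ topics whenever $|V|\le k$. Then the same conclusion holds with a model that fits exactly.*

The proof is in App. C. Some limit on the output size is necessary, since a rule could otherwise list a fine net of all topics. The set $\Psi_r$ is far below both limits on our instances. The theorem does not apply to methods that read whole documents when forming topics, such as Gibbs sampling.

For the objective $f$ we obtain the exact constant. A *symmetric generator* maps a label of at most $r$ words to a topic. It may use $P$ and the document counts of all sets of at most $r+1$ words, and it must commute with renaming the vocabulary. Our generator is symmetric, as are E-LDA's UMass, Exp-UMass and Co-occurrence generators.

**Theorem 4.** *Fix positive integers $r,\kappa,c$. For all large $k$, there are a corpus of equal-size word sets and a solution $E^*$, with at most $k$ topics and $\kappa$ links per document, with the following property. Every set $E$ of at most $c|D|$ links to the topics of any symmetric generator has*

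$$
f(E)\le f(E^*)-\frac{\log k+r\log\kappa}{r+1}+o(1)\qquad(k\to\infty).
$$

The proof is in App. D. Thus neither a better symmetric generator nor exact optimization can improve the worst case of Theorem 2(a).

A generator can be much worse. The entries of an Exp-UMass topic differ by a factor of at most $e$, so its per-word value never exceeds $1-\log|V|$. When one word makes up almost all tokens, its loss therefore grows without bound in $|V|$, even for $k=1$. This concerns likelihood only, and does not conflict with the coherence results of Breuer (2025).

## 6 One label per topic & out-of-sample guarantees

Now suppose documents draw their words independently from $p=\sum_\tau\theta_\tau\phi_\tau$, where $\theta$ has any prior. Use the population statistics $P(w_1,\dots,w_j)=\mathbb E\prod_ip[w_i]$.

**Theorem 5.** *Suppose $c_\tau=(\mathbb E\,\theta_\tau^{r+1})^{1/(r+1)}$ is positive. Then there is a label $A$ of at most $r$ words such that*

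$$
\psi_A[v]\ge c_\tau\,\phi_\tau[v]\qquad\text{for every }v\in V.
$$

*For every prior and every such $\tau$, there are topics for which no label of at most $r$ words achieves a constant larger than $6c_\tau$.*

The inequality holds word by word, so it applies to every document and every assignment. For LDA, with $\alpha_0=\sum_\tau\alpha_\tau$, we have $c_\tau^{r+1}=\prod_{j=0}^r(\alpha_\tau+j)/(\alpha_0+j)$. If each document mixes $\kappa$ uniformly chosen topics equally, then $\log(1/c_\tau)$ is exactly the price in Theorem 4.

**Proposition 6.** *Let $m=r+1$, $0<\varepsilon,\delta<1$ and $\lambda=\log(|V|^m/\delta)/(2\varepsilon)$. Take at least $\lambda|V|^m/\varepsilon$ independent $m$-tuples from $P$, add $\lambda$ to the count of every tuple, and normalize. Form keyword topics from this estimate and its prefix marginals. With probability at least $1-\delta$:*

- *Theorems 1 and 2(b) hold with an additional loss of $2\log\frac1{1-\varepsilon}$. Here $\mu$ may be any distribution over documents, and $g$ is the expected value on a fresh document.*
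- *In the setting of Theorem 5, its first part holds with $(1-\varepsilon)c_\tau$.*

Both proofs are in App. E.

## 7 Conclusion

Generating each topic from one keyword costs at most a factor $\sqrt k$ in perplexity. In the worst case, a fixed number of further keywords helps substantially only when documents use fewer than $\sqrt k$ topics. Up to a polylogarithmic factor, this cost comes from relying on short co-occurrences, and requiring readable topics adds nothing to it.

Our results are worst-case statements, and we have not measured the loss on real corpora. It remains open to remove the $\log\log k$ gap and to find the sharp price when $r$ grows with $k$.

## A Deferred proofs of Lemma 1 and Theorem 1

Throughout the appendices, $m=r+1$.

**Proof of Lemma 1.** Let $Q$ be the law of $\mathbf W=(W_1,\dots,W_m)$. The product of the denominators in $L_0,\dots,L_r$ telescopes to $P(\mathbf W)$. Hence

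$$
\sum_{j=0}^rL_j=\mathbb E\log\frac{\prod_i\phi_Z[W_i]}{Q(\mathbf W)}+\mathrm{KL}(Q\|P).
$$

In the first term, bound the numerator by $\sum_\tau\prod_i\phi_\tau[W_i]$. This function of $\mathbf W$ has total mass $k$ on $V^m$, so Jensen's inequality bounds the term by $\log k$.

For the second term, let $Q_d$ be the law of $\mathbf W$ given $d$. Each of its coordinates has law $p_d$. By joint convexity of KL divergence,

$$
\mathrm{KL}(Q\|P)\le\sum_d\mu_d\,\mathrm{KL}(Q_d\|p_d^{\otimes m})=mH(W\mid d)-H(\mathbf W\mid d).
$$

Expand $H(\mathbf W\mid d)$ by the chain rule, and condition every term except the first on $Z$. This gives

$$
H(\mathbf W\mid d)\ge H(W\mid d)+rH(W\mid d,Z).
$$

Therefore $\mathrm{KL}(Q\|P)\le rh$. The same argument with $r=0$ gives $L_0\le\log k$. ∎

**Fixing the labels.** Given $d$ and $Z=\tau$, the label $(W_1,\dots,W_j)$ is independent of $W_{j+1}$. For each pair $(d,\tau)$ of positive probability, we can therefore fix a value $A^j_{d,\tau}$ of this label that is at least as good as average. These labels consist of words of $d$ and satisfy

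$$
\mathbb E\log\frac{\phi_Z[W]}{\psi_{A^j_{d,Z}}[W]}\le L_j. \tag{1}
$$

**Proof of Theorem 1.** Apply Lemma 1 with

$$
\Pr[Z=\tau\mid d,W]=\theta_{d,\tau}\phi_\tau[W]/\pi_d[W].
$$

Then $h\le H(Z\mid d)\le\log\kappa$.

Keep the weights $\theta_d$ and replace $\phi_\tau$ in document $d$ by $\psi_{A^j_{d,\tau}}$. Use $\psi_\emptyset$ for pairs of probability zero. Call the resulting mixtures $\pi^j_d$ and their value $g_j$. For every word $v$ of $d$,

$$
\frac{\pi_d^j[v]}{\pi_d[v]}\ge\mathbb E\left[\frac{\psi_{A^j_{d,Z}}[v]}{\phi_Z[v]}\ \middle|\ d,\ W=v\right].
$$

Jensen's inequality and (1) give $g^*-g_j\le L_j$.

For $j=0$ all replacements equal $\psi_\emptyset$, and we gain an extra $h$:

$$
L_0-(g^*-g_0)=\mathbb E\log\frac{\Pr[Z\mid d,W]}{\theta_{d,Z}}
=h+\sum_d\mu_d\,\mathrm{KL}\big(\Pr[Z=\cdot\mid d]\,\big\|\,\theta_d\big)\ge h.
$$

Lemma 1 now yields

$$
g^*-g_0\le\log k-h,\qquad g^*-\frac1m\sum_{j=0}^rg_j\le\frac{\log k+(r-1)h}{m}.
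$$

If $h\le\frac12\log k$, the second bound is at most $\Pi_r(k,\kappa)$. Otherwise $\kappa>\sqrt k$, and the first bound is at most $\frac12\log k=\Pi_r(k,\kappa)$. In both cases,

$$
\max\Big\{g_0,\ \frac1m\sum_{j=0}^rg_j\Big\}\ge g^*-\Pi_r(k,\kappa), \tag{2}
$$

so some $g_j$ meets the claimed bound.

If the model fits exactly, the law of $W$ given $d$ and $Z=\tau$ is $\phi_\tau$. The label $A^j_{d,\tau}$ can then be chosen independently of $d$, and at most $k$ topics are used. ∎

## B Deferred proof of Theorem 2

We use the following bound of Nemhauser et al. (1978). If $F$ is monotone submodular, $G$ is the result of $T$ greedy steps, and $|O|\le K$, then

$$
F(O)-F(G)\le(1-1/K)^T\big(F(O)-F(\emptyset)\big).
$$

For $T\ge K\log m$, this implies $F(G)\ge(F(\emptyset)+rF(O))/m$. Averaging over any $r$ sets $O^1,\dots,O^r$ of size at most $K$ gives

$$
F(G)\ge\frac1m\Big(F(\emptyset)+\sum_{j=1}^rF(O^j)\Big). \tag{3}
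$$

**(a)** Let $E^0$ be the initial links and put $F(S)=f(E^0\cup S)$. This is a weighted sum of maxima with finite baseline, so it is monotone submodular.

Apply Lemma 1 with $Z$ the topic of $E_d^*$ that gives $W$ the largest probability. Then

$$
f(E^*)=\mathbb E\log\phi_Z[W],\qquad h\le\sum_d\mu_d\log|E_d^*|.
$$

Let $O^j$ link $\psi_{A^j_{d,\tau}}$ to $d$ for every pair $(d,\tau)$ of positive probability. These are at most $K$ candidate links, and (1) gives $F(O^j)\ge f(E^*)-L_j$. Also $F(\emptyset)=f(E^*)-L_0$. The guarantee follows from (3) and Lemma 1.

For equal lengths, $\sum_d\mu_d\log|E^*_d|\le\log\kappa$ by concavity. For $r=1$ and $\kappa\ge4$, we have $K\log2\le3K/4\le K-|D|$. Hence $|D|+\lceil K\log2\rceil\le K$.

For the running time, tabulate $P$ on the $O(|D|\ell^m)$ tuples that occur within documents. As in Breuer (2025), keep each document's best link in a heap. A step changes only one document, whose $O(\ell^r)$ candidates can be re-evaluated in $O(\ell)$ time each.

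**(b)** For each document $d$ and multiset $S$ of its candidates, put

$$
F_d(S)=\sum_vp_d[v]\log\Big(\psi_\emptyset[v]+\frac1\kappa\sum_{\psi\in S}\psi[v]\Big).
$$

Regard copies of a candidate as distinct elements. Then $F_d$ is monotone submodular, because each term is an increasing concave function of a nonnegative additive function. Run $T=\lceil2\kappa\log m\rceil$ greedy steps to obtain $G_d$.

Let $O_d^j$ contain $\lceil\kappa\theta_{d,\tau}\rceil$ copies of the topic that replaces $\phi_\tau$ in $\pi_d^j$. Then $|O_d^j|\le2\kappa$ and $\sum_d\mu_dF_d(O^j_d)\ge g_j$. Also $\sum_d\mu_dF_d(\emptyset)=g_0$. By monotonicity and (3), $\sum_d\mu_dF_d(G_d)$ is at least the left side of (2).

The vector inside the logarithm has total mass $1+T/\kappa\le2+2\log m$. Normalizing it gives the required mixture. ∎

## C Deferred proof of Theorem 3

All implicit constants depend only on $r$, and $k$ is sufficiently large.

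**Parameters.** Put

$$
B=\lfloor\min\{\kappa,\sqrt k\}\rfloor,\qquad n=\Big\lfloor\frac k{2B}\Big\rfloor,\qquad \eta=\frac1{\lceil\log k\rceil},\qquad\Lambda=\log(8k^{5m}),
$$

$$
y=(nB^r)^{1/m},\qquad q=\Big\lfloor\frac{\eta^2y}{4\Lambda}\Big\rfloor .
$$

We have $n\ge k/(4B)\ge B/4$ and $B\ge\frac12\min\{\kappa,\sqrt k\}$. Hence $\log y\ge\Pi_r(k,\kappa)-\log2$, and

$$
\log q\ge\Pi_r(k,\kappa)-3\log\log k-O(1). \tag{4}
$$

For $1\le j\le m$, we have $y^j=B^j(n/B)^{j/m}\le B^j\max\{1,n/B\}\le4nB^{j-1}$. Therefore

$$
\Lambda q^j\le\eta^2nB^{j-1}\qquad(1\le j\le m). \tag{5}
$$

Let $t=k^4$ in case (a) and $t=\lceil\log^3k\rceil$ in case (b). The vocabulary has $B$ *blocks*, each block has $t$ *cells*, and each cell has $q$ words. There are $M=Bt$ cells, and $|V|=Mq$. By (5) with $j=1$, we have $q\le n/\lceil\log^3k\rceil$. Thus $|V|\le k^5$ in case (a), and $|V|\le k/2$ in case (b).

**Step 1: planted documents.** In each block $b$, draw $n$ independent sets $X_{b,1},\dots,X_{b,n}$. Each takes one uniformly random word from every cell of the block, independently across cells.

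For each $\mathbf a\in[n]^B$, create a document of weight $n^{-B}$ that is uniform on

$$
X_{\mathbf a}=\bigcup_bX_{b,a_b}.
$$

Let $R$ be the order-$m$ co-occurrence tensor of these documents, and let $\bar R=\mathbb ER$. An entry of either tensor depends only on the set $U$ of distinct words in the tuple, so we write $R(U)$ and $\bar R(U)$.

Both entries vanish if two words of $U$ share a cell. Otherwise, let $U_b$ be the part of $U$ in block $b$, and let $N(U_b)$ count the indices $a$ with $U_b\subseteq X_{b,a}$. Then

$$
R(U)=M^{-m}\prod_{b:\,U_b\ne\emptyset}\frac{N(U_b)}n,\qquad\bar R(U)=M^{-m}q^{-|U|}.
$$

**Step 2: the planted tensor is close to its mean.** If $U_b$ has $j$ words in distinct cells, then $N(U_b)$ is binomial with mean $\nu=nq^{-j}$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,

$$
|N(U_b)-\nu|\le\sqrt{2\nu\Lambda}+\Lambda\le\eta\nu+2\Lambda/\eta\le3\eta B^{j-1}\nu .
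$$

The last step uses (5). There are at most $|V|^m\le k^{5m}$ sets to consider, so all these bounds hold with probability at least $3/4$. Call this event $\mathcal G$.

Suppose $U$ meets $u$ blocks. On $\mathcal G$, expanding the product in $R(U)$ gives

$$
|R(U)-\bar R(U)|\le\big((1+3\eta)^u-1\big)B^{|U|-u}\bar R(U)\le\beta(U),
$$

where

$$
\beta(U)=4^m\eta\,B^{m-u}\bar R(U).
$$

The function $\beta$ does not depend on the random sets.

For a tuple drawn from $\bar R$, the blocks of its $m$ words are independent and uniform. They induce any given partition of the positions into $u$ classes with probability at most $B^{u-m}$. There are at most $m^m$ partitions. Every nonempty $U$ with $|U|\le m$ arises from at least one tuple, so

$$
\sum_U\beta(U)\le(4m)^m\eta. \tag{6}
$$

**Step 3: exact masking.** Assume $\mathcal G$ and put $\Delta=\bar R-R$. In this step, all sets are nonempty and have at most $m$ words. Define

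$$
\omega(S)=\sum_{U'\supseteq S}\Big(\beta(U')+(-1)^{|U'|-|S|}\Delta(U')\Big).
$$

Every summand is nonnegative. For each $S$, add a *masking document* that is uniform on $S$, with weight $|S|^m\omega(S)$. It adds $\omega(S)$ to each tensor entry whose words lie in $S$.

For $U\subseteq U'$, the sum of $(-1)^{|U'|-|S|}$ over $U\subseteq S\subseteq U'$ is $1$ if $U=U'$ and $0$ otherwise. The new entry at $U$ is therefore

$$
R(U)+\sum_{S\supseteq U}\omega(S)=\bar R(U)+\sum_{U'\supseteq U}2^{|U'|-|U|}\beta(U').
$$

The right side does not depend on the random sets. Neither does the total weight, which is the sum of all entries. After normalizing the weights, every outcome in $\mathcal G$ thus has the *same* tensor $P$. The rule returns the same set of topics $\Psi$ on all of them.

By (6), the masking documents have a share

$$
\varepsilon\le m^m2^{m+1}\sum_U\beta(U)=O(1/\log k)
$$

of the weight. All weights are rational. Repeating words and documents realizes them in a corpus whose documents all have length $M\cdot m!$.

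**Step 4: the rule's topics miss the planted documents.** Let $J=\lfloor\kappa\log k\rfloor$. Let $\mathcal Q$ be the set of averages of $2J$ members of $\Psi$, with repetition allowed, so $|\mathcal Q|\le|\Psi|^{2J}$.

Every mixture of at most $J$ members of $\Psi$ is pointwise at most $2\pi$ for some $\pi\in\mathcal Q$. To see this, round its weights up to multiples of $1/J$ and pad to $2J$ terms.

The set $\mathcal Q$ is deterministic. Take expectations over the random sets, without conditioning on $\mathcal G$. For fixed $\pi$ and $\mathbf a$, the AM–GM inequality gives

$$
\mathbb E\prod_{w\in X_{\mathbf a}}\big(|V|\,\pi[w]\big)=\prod_{\text{cells }C}\big(M\,\pi(C)\big)\le1 .
$$

Hence $Y_{\mathbf a}=\max_{\pi\in\mathcal Q}\prod_{w\in X_{\mathbf a}}(|V|\pi[w])$ has mean at most $|\mathcal Q|$. By Markov's inequality, the average of $Y_{\mathbf a}$ over $\mathbf a$ is at most $2|\mathcal Q|$ with probability at least $1/2$. Fix an outcome where this and $\mathcal G$ both hold.

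By Jensen's inequality, the average log-likelihood per word of the planted documents is then at most

$$
-\log|V|+\log2+\frac{\log2+2J\log|\Psi|}{M}.
$$

In case (a), $J\log|\Psi|/M\le J\sqrt{q/M}\le(\log k)/\sqrt k\le1$. In case (b), $J\log|\Psi|\le\kappa\log^3k\le M$. So the display is at most $-\log|V|+4$. Masking documents have log-likelihood at most zero. Thus

$$
g\le-\log|V|+\varepsilon\log|V|+4. \tag{7}
$$

**Step 5: the benchmark.** Use the $Bn\le k/2$ uniform distributions on the sets $X_{b,a}$ as topics. Each planted document is an exact mixture of $B\le\kappa$ of them, with value $-\log M$.

In case (a), add the uniform topic on $V$ and use it for the masking documents. In case (b), add all $|V|\le k/2$ point masses. Each masking document is an exact mixture of at most $m\le\kappa$ of these, so the model fits exactly.

In both cases, $g^*\ge-\log M-\varepsilon\log|V|$. Together with (7), this gives

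$$
g^*-g\ge\log q-2\varepsilon\log|V|-4=\log q-O(1).
$$

Now apply (4). ∎

## D Deferred proof of Theorem 4

We use the classical $m$-wise independent family of polynomials. Let $q$ be the largest prime with $\kappa q^m\le k$, and put $t=\kappa\lfloor q/\kappa\rfloor$. By the prime number theorem,

$$
\log(\kappa q)=\frac{\log k+r\log\kappa}{m}+o(1).
$$

The words are pairs $(x,z)$, where $z\in\mathbb F_q$ and the *column* $x$ ranges over $t$ fixed elements of $\mathbb F_q$. The documents are the graphs of the $q^m$ polynomials of degree at most $r$.

Split each document into $\kappa$ equal parts, and link it to the uniform distribution on each part. This uses at most $\kappa q^m\le k$ topics and gives $f(E^*)=-\log(t/\kappa)$.

By interpolation, a set of $j\le m$ words lies in exactly $q^{m-j}$ documents if its columns are distinct, and in none otherwise. These counts, and hence $P$, are invariant under permuting columns and under permuting the words within any column.

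A symmetric generator's topic for a label $A$ is therefore constant on the words outside the columns of $A$. There are at least $(t-r)q$ such words, so each has probability at most $1/((t-r)q)$.

With at most $c|D|$ links, at most a fraction $rc/t$ of all tokens lie in a column of a label linked to their document. These tokens contribute at most zero. Hence

$$
f(E)\le-(1-rc/t)\log\big((t-r)q\big)=-\log(tq)+o(1).
$$

It follows that $f(E^*)-f(E)\ge\log(\kappa q)-o(1)$. ∎

## E Deferred proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5.** Write $c=c_\tau$. Since $p\ge\theta_\tau\phi_\tau$ pointwise,

$$
P(w_1,\dots,w_j)\ge\mathbb E[\theta_\tau^j]\prod_{i\le j}\phi_\tau[w_i]. \tag{8}
$$

Suppose no label works. Starting from the empty label, choose words $w_1,\dots,w_m$ in turn so that

$$
\psi_{(w_1,\dots,w_{i-1})}[w_i]<c\,\phi_\tau[w_i].
$$

Each choice has $\phi_\tau[w_i]>0$, so (8) ensures that each prefix is a valid label. Multiplying the inequalities gives $P(w_1,\dots,w_m)<c^m\prod_i\phi_\tau[w_i]$. This contradicts (8).

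For the converse, we may assume $c<1/6$, since no constant can exceed $1$. Take $V=\{a,b\}$. Let $\phi_\tau[a]=1$, and let every other topic give $a$ probability $2c$. Then $X=p[a]$ satisfies $2c\le X\le\theta_\tau+2c$.

A label $A$ with $i$ copies of $a$ and $j$ copies of $b$ has

$$
\psi_A[a]=\frac{\mathbb E[X^{i+1}(1-X)^j]}{\mathbb E[X^i(1-X)^j]}\le\frac{\mathbb EX^{i+1}}{\mathbb EX^i}\le\frac{\mathbb EX^{r+1}}{\mathbb EX^r}.
$$

The inequalities hold because reweighting by a decreasing function of $X$ cannot raise its mean, and reweighting by an increasing function cannot lower it.

If $X>4c$, then $\theta_\tau>2c$, and so $X\le2\theta_\tau$. Using this and $X\ge2c$,

$$
\mathbb EX^{r+1}\le4c\,\mathbb EX^r+(2c)^{r+1}\le6c\,\mathbb EX^r .
$$

Thus $\psi_A[a]\le6c\,\phi_\tau[a]$ for every label of at most $r$ words. ∎

**Proof of Proposition 6.** Let $n_0$ be the sample size and $L=\log(|V|^m/\delta)$. A tuple $\mathbf w$ has expected count $\nu=n_0P(\mathbf w)$. By the lower Chernoff bound and a union bound, with probability at least $1-\delta$ every count is at least

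$$
\nu-\sqrt{2\nu L}\ge(1-\varepsilon)\nu-\lambda .
$$

The normalizer is $n_0+\lambda|V|^m\le(1+\varepsilon)n_0$. So the estimate satisfies $\hat P\ge(1-\varepsilon)^2P$ on $V^m$, and hence on all prefix marginals.

In Lemma 1 the denominators now telescope to $\hat P$. Each of its two bounds increases by at most $2\log\frac1{1-\varepsilon}$. The rest of the proofs of Theorems 1 and 2(b) is unchanged, and uses only that $\mu$ is a probability distribution.

In Theorem 5, failure of every label at the constant $(1-\varepsilon)c$ would produce a tuple with

$$
\hat P(\mathbf w)<(1-\varepsilon)^mc^m\prod_i\phi_\tau[w_i]\le(1-\varepsilon)^2P(\mathbf w),
$$

a contradiction. ∎
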